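# How independently chosen output masks can disclose a consensus network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamical privacy, each agent of an average consensus network hides its state behind a vanishing output mask of its own choice. We ask what the independence of these choices reveals. We consider masks that are arbitrary secret analytic functions of the state and of finitely many decaying exponentials. We assume that consensus is reached, that every exponential appears to first order at the consensus value, and that at least one per agent does so with a coefficient whose state derivative is nonzero there. The network is strongly connected and weight-balanced, has at least four agents, and is known only to lie in a countable class, such as the networks with rational weights. For almost all decay rates, an agent that knows its own mask and its own output on any time interval can determine the network up to relabeling, and all masks and initial states up to finitely many alternatives. If every agent has at least two out-neighbors, only relabeling remains. Uniqueness is meant among systems of the same kind with nonresonant rates. For Altafini's vanishing affine mask on a public network of $n$ agents, $5n+1$ samples of one output generically reveal all initial states and mask parameters to an outsider, up to the symmetries of the network.

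## 1 Introduction

A private average consensus protocol computes the mean of the initial states of a network while keeping the individual values secret. Differentially private protocols give up exactness of the mean [9]. Exact protocols can be obtained by adding perturbations whose effect cancels over time [7, 8, 10]. For these, the known obstruction is local. With arbitrary admissible additive perturbations, a curious agent recovers the initial state of another agent precisely when it sees every signal entering and leaving that agent [10].

Altafini [1, 2] proposed to use *output masks*, time-varying maps that an agent applies to its state before transmission and that tend to the identity. Each agent selects its mask without consulting the others, and keeps both the functional form and the parameters secret. It is observed in [1] that an additive exponential mask of known form can be identified by an observer of all outputs, and the mask adopted there also has a multiplicative factor. Privacy is then derived from the assumption that no closed in-neighborhood is contained in another [2, Proposition 2].

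The question of this paper is what an adversary gains from knowing that the masks were chosen independently. Agents that draw their decay rates independently from continuous distributions never share a rate. Every exponential that appears in an output therefore belongs to one agent, and one may hope to follow it through the network.

We show that this can reveal everything. Theorem 1 concerns analytic masks of secret form, subject to two first-order conditions, on networks of at least four agents. For almost all rates, the output of a curious agent, together with its own mask, determines the Laplacian within any prescribed countable class. It determines the other masks and the initial states up to a finite list, and up to relabeling alone if every agent has two out-neighbors. No genericity is required of the network, and the victims may be at any distance from the curious agent. On undirected graphs, the neighborhood assumption of [1, 2] implies our degree condition. Theorem 2 treats the mask adopted in [1], for an outsider who knows its form but none of its parameters.

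Technically, we expand the output in decaying exponentials, as in Lyapunov's first method [6]. The first-order terms give the rates. The second-order terms, produced when one agent's gain multiplies another agent's signal, locate each rate in the graph. The higher-order terms give the masks. Computing a nonlinear response from sums of exponentials is the classical probing method for Volterra kernels [4, 11]. Here the probing signals are unknown and are supplied by the agents seeking protection.

Earlier attacks on distant agents concern unmasked iterations with a known matrix, and are limited by linear observability [5, 13]. That nonlinearity can improve the identifiability of a network was shown by Vizuete and Hendrickx [14, 15], see also [3], for a known topology and excitations available to the experimenter. We use one passive trajectory, with unknown topology and unknown nonlinearities, and the unmasked network may be unobservable. Our results are compatible with the guarantees of [2, 10] against an adversary who considers all perturbations possible. Example 2 shows how such ambiguity arises when several agents use the same rate. Apart from Corollary 2, the results concern exact data.

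## 2 Preliminaries

By a Laplacian we mean an irreducible real $n\times n$ matrix $L$, $n\ge2$, with nonpositive off-diagonal entries and $L\mathbf 1=L^T\mathbf 1=0$. Its zero eigenvalue is simple, and the others have positive real part. Agent $i\ne j$ is an *out-neighbor* of $j$ if $L_{ij}\neq0$. The observed agent is always agent 1. Put

$$G(s)=s(sI-L)^{-1},\qquad g_j(s)=G_{1j}(s).$$

The rational matrix $G$ satisfies

$$G(0)=\tfrac1n\mathbf 1\mathbf 1^T,\qquad G(s)=I+\tfrac1sL+O(s^{-2})\ \ (s\to\infty),\qquad \mathbf 1^TG=\mathbf 1^T. \tag{1}$$

Moreover $G_{ij}(s)>0$ for $s<0$, because an irreducible nonsingular M-matrix has a positive inverse.

Fix a countable set $\mathfrak L$ of Laplacians, possibly of different sizes, representing what the adversary knows of the network. In [1] the network is public, so $\mathfrak L=\{L\}$. One may also take all Laplacians with rational entries. Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the entries of the matrices in $\mathfrak L$. It is countable.

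We repeatedly use two facts. A nonzero rational function over $\mathbb K$ has all its finite zeros and poles in $\mathbb K$. A rational relation over a field that holds at a point with algebraically independent coordinates holds identically.

**Lemma 1.** *If nonzero rational functions satisfy $R(s+r)=R_1(s)R_2(r)$ identically, then $R$ is constant.*

**Proof.** Otherwise $R$ has a zero or a pole at some $z\in\mathbb C$. For all but finitely many $s$, both $R_1(s)$ and $R_2(z-s)$ are finite and nonzero, a contradiction. ∎

Let $M$ be an additive monoid generated by finitely many complex numbers of positive real part. A function $f$ has the *expansion*

$$f\sim\sum_{\mu\in M}f_\mu(t)e^{-\mu t},\qquad f_\mu\text{ polynomials},$$

if, for each $N$, all sufficiently long partial sums, ordered by real part, differ from $f$ by $O(e^{-Nt})$ as $t\to\infty$. A nonzero finite sum of such terms with $\operatorname{Re}\mu<N$ is not $O(e^{-Nt})$, so expansions are unique. They can be added, multiplied and, when $f$ has a limit, substituted into a function analytic at that limit. They can be integrated over $[t,\infty)$ when $f_0=0$. We never need them to converge.

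## 3 Problem formulation

The masked consensus system of [1] is

$$\dot x=-Ly,\qquad y_i=h_i(t,x_i),\qquad x(0)=x_o. \tag{2}$$

It conserves the average $\eta=\mathbf 1^Tx_o/n$.

### 3.1 Clocked masks

**Definition 1.** A *clocked mask* for agent $i$ consists of a finite nonempty set $A_i$ of *clocks*, a *rate* $\sigma_a>0$ for each $a\in A_i$, and a *shape* $p_i$. The shape is a real analytic function on a neighborhood of $[0,1]^{A_i}\times\mathbb R$ with $p_i(0,\cdot)=0$. The mask is

$$h_i(t,x_i)=x_i+p_i\big(u_{A_i}(t),x_i\big),\qquad u_a(t)=e^{-\sigma_at}.$$

The sets $A_i$ are disjoint, and $i$ is called the *owner* of $a\in A_i$.

A *run* $\mathcal R$ consists of a Laplacian $L\in\mathfrak L$, clocked masks and an initial state for which the protocol succeeds: the solution of (2) exists on $[0,\infty)$ and tends to $\eta\mathbf 1$.

**Definition 2.** A run is *admissible* if the following hold.

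- **A1:** $\beta_a:=\partial_{u_a}p_i(0,\eta)\ne0$ for all $i$ and all $a\in A_i$.
- **A2:** Every agent $i$ owns a *gain clock*, that is, a clock $a$ with $\kappa_a:=\partial_{x_i}\partial_{u_a}p_i(0,\eta)/\beta_a\neq0$.
- **A3:** The rates are *nonresonant*: no nontrivial integer combination of them lies in $\mathbb K$.

An admissible run is *generic* if its rates are algebraically independent over the field $\mathbb F$ generated by $\mathbb K$ and the first and second partial derivatives of the shapes at $(0,\eta)$.

Conditions A1 and A2 involve only the shapes and $\eta$. Suppose that $L$, the shapes and $x_o$ are fixed, and that the rates are then drawn independently from distributions without atoms. Since the algebraic closure of a countable field is countable, the rates are almost surely algebraically independent over $\mathbb F$. In particular A3 holds almost surely, which is why the adversary may discard explanations that violate it.

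**Definition 3.** Two runs are *output equivalent* if their outputs $y_1$ agree on a nonempty open time interval.

By analyticity, the two outputs then agree on $[0,\infty)$. A *relabeling*, meaning a permutation of agents $2,\dots,n$ together with their links, masks and states, always preserves $y_1$. The problem is to find the other output equivalent runs. Objects attached to a second run $\mathcal R'$ carry a prime.

### 3.2 Examples of clocked masks

**Vanishing affine mask.** The mask adopted in [1] is

$$h_i(t,x_i)=(1+\phi_ie^{-\sigma_it})(x_i+\gamma_ie^{-\delta_it}),\qquad \phi_i,\sigma_i,\delta_i>0,\quad\gamma_i\ne0. \tag{3}$$

It satisfies A1 and A2 whenever $\eta\ne0$. The clock of rate $\sigma_i$ has $\beta=\phi_i\eta$ and $\kappa=1/\eta$. The *offset clock*, of rate $\delta_i$, has $\beta=\gamma_i$ and $\kappa=0$.

**A nonlinear mask.** The mask $h_i=x_i+\gamma_ie^{-\sigma_it}(2+\tanh x_i)$, with $\gamma_i>0$, satisfies A1 and A2 for every $\eta$.

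**Additive mask.** The mask $h_i=x_i+\gamma_ie^{-\delta_it}$, with $\gamma_i\neq 0$, satisfies A1 but not A2.

With any mixture of these masks the protocol succeeds for every $x_o$. Indeed, $\xi=x-\eta\mathbf 1$ obeys an exponentially stable linear equation on $\mathbf 1^\perp$, perturbed by a term of size $O(e^{-ct}(1+\|\xi\|))$ with $c>0$.

### 3.3 Information carried by one output

Let $\Lambda\subset\mathbb K$ be the additive monoid generated by the nonzero eigenvalues of $L$, and let $M$ be generated by $\Lambda$ and the rates. Put $w=y-x$.

**Lemma 2.** *In every run, $x$, $w$ and $y$ have expansions with exponents in $M$. Their terms of exponent zero are $\eta\mathbf 1$, $0$ and $\eta\mathbf 1$, and $(\mu-\partial_t)x_\mu=Ly_\mu$ for all $\mu$.*

**Proof.** Let $\sigma_*$ be the smallest rate and $\xi=x-\eta\mathbf 1$. Suppose that $\xi=E+O(e^{-Nt})$, where $E$ is a real finite sum of terms with exponents in $M\setminus\{0\}$. This holds for $E=0$ and $N=0$.

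Since $p_i(0,\cdot)=0$, the derivative $\partial_{x_i}p_i$ is $O(e^{-\sigma_*t})$ for bounded $x_i$. Replacing $\xi$ by $E$ in the shapes and applying Taylor's formula at $(0,\eta)$ gives $w=E_1+O(e^{-(N+\sigma_*)t})$, with $E_1$ of the same type as $E$.

Choose $N_1\in(N+\sigma_*/2,N+\sigma_*)$ different from the real parts of the eigenvalues, and consider $\dot\xi=-L\xi-Lw$ on $\mathbf 1^\perp$. The input $-LE_1$ has a particular solution of the same type as $E$. The remainder has a particular solution that is $O(e^{-N_1t})$. To obtain it, use variation of constants, integrating from $\infty$ on the spectral subspaces with real part below $N_1$ and from $0$ on the others. The homogeneous solutions are again of the same type as $E$. Thus the supposition holds with $N_1$ in place of $N$, and iteration gives the expansions.

The last assertion follows from $\xi(t)=\int_t^\infty L(\xi+w)\,d\tau$. ∎

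Let the run now be admissible. By A3, each $\mu\in M$ is uniquely of the form $k\cdot\sigma+\lambda$, where $k$ is a vector of nonnegative integers indexed by the clocks and $\lambda\in\Lambda$. Call $|k|=\sum_a k_a$ the *degree* of the term. If $k\ne0$, then $\mu\notin\mathbb K$, and Lemma 2 gives

$$y_\mu=G(\mu-\partial_t)w_\mu,\qquad x_\mu=\big(G(\mu-\partial_t)-I\big)w_\mu. \tag{4}$$

These operators act on polynomials through their Taylor series at $\mu$. Since $p_i(0,\cdot)=0$, the terms of $w$ of degree $d$ depend only on the terms of $x$ of degree less than $d$.

A product that contains a term with $\lambda\neq0$ again has $\lambda\ne0$. The terms with $\lambda=0$ therefore obey a closed recursion, and induction on the degree shows that their coefficients are constants. They define formal power series $X,W,Y$ in the variables $u_a$. Writing $[u^k]$ for the coefficient of $u^k$, we have $X(0)=\eta\mathbf 1$, $Y=X+W$, and

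$$W_i=p_i(u_{A_i},X_i),\qquad [u^k]Y=G(k\cdot\sigma)\,[u^k]W\quad(k\neq0). \tag{5}$$

For $a\in A_i$, equation (5) gives $[u_a]W=\beta_a\mathbf e_i$ and $[u_a]X=\beta_a(G(\sigma_a)-I)\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Hence

$$[u_a]Y_1=\beta_a\,g_i(\sigma_a)\neq0. \tag{6}$$

For distinct clocks $a\in A_i$ and $b\in A_j$, the next step of the recursion gives

$$\frac{[u_au_b]Y_1}{\beta_a\beta_b}=g_i(\sigma_a+\sigma_b)\big(\kappa_aG_{ij}(\sigma_b)+\varepsilon_{ab}\big)+\kappa_b\,g_j(\sigma_a+\sigma_b)\,G_{ji}(\sigma_a). \tag{7}$$

Here $\varepsilon_{ab}=0$ if $i\ne j$, and $\varepsilon_{ab}=\partial_{u_a}\partial_{u_b}p_i(0,\eta)/(\beta_a\beta_b)-\kappa_a-\kappa_b$ if $i=j$. All the numbers $\kappa_a$ and $\varepsilon_{ab}$ lie in $\mathbb F$.

The next three propositions recover the rates, the initial state and the shapes.

**Proposition 1.** *Let $\mathcal R$ be admissible and output equivalent to a run $\mathcal R'$. Then $\eta'=\eta$. If $\mathcal R'$ has no more clocks than $\mathcal R$, it satisfies A3. If $\mathcal R'$ is admissible, the two runs have the same set of rates, and $Y_1'=Y_1$ once clocks of equal rate are identified.*

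**Proof.** The two outputs have the same limit and the same expansion. By (6), every rate of $\mathcal R$ occurs as an exponent. Hence $\sigma=P\sigma'+\lambda'$, where $P$ is a nonnegative integer matrix and $\lambda'$ has entries in $\Lambda'$. In the $\mathbb Q$-vector space $\mathbb C/\mathbb K$, the entries of $\sigma$ are independent and lie in the span of those of $\sigma'$. This proves the second assertion.

If $\mathcal R'$ is admissible, then also $\sigma'=Q\sigma+\lambda$. By A3, $PQ=I$, $QP=I$ and $P\lambda+\lambda'=0$. A nonnegative integer matrix with a nonnegative integer inverse is a permutation matrix. Taking real parts gives $\lambda=\lambda'=0$. The rates thus coincide, and both $[u^k]Y_1$ and $[u^k]Y_1'$ equal the coefficient of $e^{-(k\cdot\sigma)t}$ in $y_1$. ∎

**Proposition 2.** *Output equivalent admissible runs with the same Laplacian and the same masks have the same initial state.*

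**Proof.** Let $\bar x$ be the part of degree zero of the expansion of $x$. Take a gain clock $a\in A_i$ and put $B=\partial_{u_a}p_i(0,\cdot)$. The part of $w$ with exponents in $\sigma_a+\Lambda$ is $e^{-\sigma_at}B(\bar x_i)\mathbf e_i$. By (4), the corresponding part of $y_1$ is obtained by applying $g_i(\mu-\partial_t)$ to each coefficient. These operators are invertible on polynomials, because $g_i(\mu)\ne0$.

It follows that $B(\bar x_i)=B(\bar x_i')$ as formal series. The derivative of $B$ at $\eta$ is $\kappa_a\beta_a\neq0$, so we may compose with the local inverse of $B$ and obtain $\bar x_i=\bar x'_i$. This holds for every $i$.

By (4) and induction on the degree, $x$ and $x'$ have the same expansion. Thus $x-x'=O(e^{-Nt})$ for all $N$. On the other hand, they are bounded solutions of one equation that is Lipschitz on bounded sets, uniformly in $t$. Gronwall's inequality gives $\|x(t)-x'(t)\|\ge e^{-Ct}\|x_o-x_o'\|$ for some $C$. Hence $x_o=x'_o$. ∎

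**Proposition 3.** *Consider output equivalent admissible runs with the same Laplacian, with $n\ge4$, and with rates algebraically independent over $\mathbb K$. If every clock has the same owner in both, the runs coincide.*

**Proof.** By Proposition 2 and analyticity, it suffices to show that $p_i$ and $p'_i$ have the same Taylor series at $(0,\eta)$. The linear terms agree by (6). Suppose that all terms of degree less than $d\geq2$ agree, and let $q_i$ be the homogeneous part of degree $d$ of $p_i-p_i'$, in the variables $u_{A_i}$ and $x_i-\eta$.

By (5), $X$ and $X'$ agree below degree $d$. The part of degree $d$ of $W_i-W_i'$ is therefore $Q_i=q_i(u_{A_i},X_i^{(1)})$, where $X_i^{(1)}$ is the linear part of $X_i$. This linear part is the sum of a linear form in $u_{A_i}$ and of

$$\ell_i=\sum_{j\ne i}\sum_{b\in A_j}\beta_bG_{ij}(\sigma_b)u_b,$$

whose coefficients are all nonzero. Consequently

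$$Q_i=\sum_\omega c(\omega)\,\omega\,\ell_i^{\,d-\deg\omega},$$

where $\omega$ ranges over the monomials in $u_{A_i}$ of degrees $1,\dots,d$. The $c(\omega)$ are the coefficients of $q_i$ after an invertible linear change of variables, so it is enough to prove that they vanish. From $Y_1=Y_1'$ we obtain

$$\sum_i g_i(k\cdot\sigma)\,[u^k]Q_i=0\qquad(|k|=d). \tag{8}$$

Every monomial of $Q_i$ contains a clock of agent $i$. If $\deg\omega=d$, taking $u^k=\omega$ in (8) thus gives $c(\omega)=0$.

Now let $\omega$ be a monomial in $u_{A_i}$ of degree $\alpha$, where $1\le\alpha<d$, and put $\nu=d-\alpha$. For $b\in A_j$ with $j\ne i$, take $u^k=\omega u_b^\nu$ in (8):

$$g_i(k\cdot\sigma)\big(\beta_bG_{ij}(\sigma_b)\big)^\nu c(\omega)+g_j(k\cdot\sigma)\big([\omega]\ell_j^\alpha\big)\,c(u_b^\nu)=0. \tag{9}$$

Both multipliers are nonzero. Suppose that $c(\omega)\ne0$. Then $c(u_b^\nu)\ne0$ for all $b\notin A_i$. As there are at least three agents, further use of (9) shows that $c(u_a^\alpha)\neq 0$ and $c(u_b^\nu)\neq 0$ for all clocks $a$ and $b$. For any $a\in A_i$ and $b\in A_j$ with $i\ne j$, equation (9) now reads

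$$\rho_{ab}:=\frac{g_i}{g_j}(\alpha\sigma_a+\nu\sigma_b)\,\frac{G_{ij}(\sigma_b)^\nu}{G_{ji}(\sigma_a)^\alpha}=-\frac{c(u_b^\nu)/\beta_b^\nu}{c(u_a^\alpha)/\beta_a^\alpha}.$$

Choose clocks $a\in A_1$, $b\in A_j$, $\bar a$ and $\bar b$ with four different owners. Then $\rho_{ab}\rho_{\bar a\bar b}=\rho_{a\bar b}\rho_{\bar ab}$. This is a rational relation over $\mathbb K$ among four rates, hence an identity. Fixing negative values for $\sigma_{\bar a}$ and $\sigma_{\bar b}$ shows that $(g_1/g_j)(\alpha s+\nu r)$ is a function of $s$ times a function of $r$. By Lemma 1, $g_1/g_j$ is constant. But by (1) it equals $1$ at zero and has a pole at infinity. This contradiction completes the induction. ∎

## 4 Discernibility in masked average consensus

It remains to find the network and the owner of each clock.

**Theorem 1.** *Let $\mathcal R$ be a generic run with $n\ge4$ agents and $m$ clocks in total.*

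*(a) For each $L'\in\mathfrak L$ of size $n'\geq4$, at most $(n')^m$ admissible runs with Laplacian $L'$ are output equivalent to $\mathcal R$.*

*(b) Let $\mathcal R'$ be an admissible run, with any number of agents, that is output equivalent to $\mathcal R$ and has the same mask at agent 1. Then $n'=n$ and, after a relabeling, $L'=L$. Moreover, after this relabeling all masks and initial states coincide if either*

- *(i) every agent has at least two out-neighbors, or*
- *(ii) all agents, in both runs, own the same number of clocks.*

**Proof.** By Proposition 1, every admissible run output equivalent to $\mathcal R$ has the same rates. By Proposition 3, for given $L'$ there is at most one such run for each assignment of clocks to agents. This proves (a).

For (b), denote the owners of clocks $a,b$ by $i,j$ in $\mathcal R$ and by $i',j'$ in $\mathcal R'$. Put $\theta_a=g_i/g'_{i'}$, so that (6) gives $\beta_a'=\theta_a(\sigma_a)\beta_a$. For $a\in A_1$ we have $\beta_a'=\beta_a$, and hence $g_1(\sigma_a)=g_1'(\sigma_a)$. Since $\sigma_a\notin\mathbb K$, it follows that $g_1=g_1'$. Evaluation at zero gives $n'=n$. In particular,

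$$G'(0)=G(0),\qquad \theta_a(0)=1\quad\text{for every clock }a. \tag{10}$$

*Step 1: a functional equation.* Put $\chi_a=\theta_a(\sigma_a)\kappa_a'$. When $i'\ne j'$, formula (7) for $\mathcal R'$ becomes

$$\frac{[u_au_b]Y_1}{\beta_a\beta_b}=T_{ab}\chi_a+T_{ba}\chi_b,\qquad T_{ab}=g'_{i'}(\sigma_a+\sigma_b)\,\theta_b(\sigma_b)\,G'_{i'j'}(\sigma_b). \tag{11}$$

By (7) for $\mathcal R$, the left side lies in $\mathbb F(\sigma_a,\sigma_b)$.

Take three clocks $a,b,c$ with different owners in $\mathcal R'$. The three equations (11) form a linear system for $\chi_a,\chi_b,\chi_c$ with determinant

$$T_{ab}T_{bc}T_{ca}+T_{ba}T_{cb}T_{ac}.$$

As a rational function over $\mathbb K$, this determinant is positive at negative arguments. It is therefore nonzero at the actual rates, and $\chi_a\in\mathbb F(\sigma_a,\sigma_b,\sigma_c)$.

Since $n'\ge4$, there is a clock $d$ with a fourth owner. We may replace $\{b,c\}$ by $\{b,d\}$ or by $\{c,d\}$. The three resulting fields intersect in $\mathbb F(\sigma_a)$. Thus $\chi_a$ is the value at $\sigma_a$ of a rational function over $\mathbb F$, which we denote by $\chi_a(s)$. Equating (7) and (11) and using genericity, we obtain the following identity whenever $i'\neq j'$:

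$$\begin{aligned}&g_i(s+r)\big(\kappa_aG_{ij}(r)+\varepsilon_{ab}\big)+\kappa_b\,g_j(s+r)G_{ji}(s)\\&\quad=\chi_a(s)\,g'_{i'}(s+r)\,\theta_b(r)G'_{i'j'}(r)+\chi_b(r)\,g'_{j'}(s+r)\,\theta_a(s)G'_{j'i'}(s).\end{aligned} \tag{12}$$

*Step 2: the gain clocks.* For $a\in A_1$ we have $\theta_a\equiv1$ and $\chi_a\equiv\kappa_a$. Take such an $a$ and any $b\notin A_1$. Then $\varepsilon_{ab}=0$, and the first terms on the two sides of (12) cancel because $\theta_bG'_{1j'}=G_{1j}$. What remains is

$$\kappa_b\,\theta_b(s+r)\,G_{j1}(s)=\chi_b(r)\,G'_{j'1}(s).$$

If $\kappa_b=0$, then $\chi_b\equiv0$. If $\kappa_b\ne0$, Lemma 1 and (10) give $\theta_b\equiv1$, and setting $s=0$ gives $\chi_b\equiv\kappa_b$. Hence $\chi_b\equiv\kappa_b$ for every clock. The two runs have the same gain clocks, and $\theta_b\equiv1$ for each of them.

*Step 3: the network.* Let $a$ be a gain clock and $b$ any clock with $j'\ne i'$. Set $s=0$ in (12). By Step 2 and (10), the second terms on the two sides are equal. Dividing the rest by $g_i(r)=g'_{i'}(r)$ gives

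$$\kappa_aG_{ij}(r)+\varepsilon_{ab}=\kappa_a\theta_b(r)G'_{i'j'}(r).$$

At $r=0$ this yields $\varepsilon_{ab}=0$. Therefore

$$G_{ij}=\theta_b\,G'_{i'j'}. \tag{13}$$

If $b$ is also a gain clock, then $G_{ij}=G'_{i'j'}$, and the value at infinity shows that $i\ne j$. So gain clocks with a common owner in $\mathcal R$ have a common owner in $\mathcal R'$.

By A2 for $\mathcal R$, this defines a map $i\mapsto i'$ on all agents, and the map fixes agent 1. By A2 for $\mathcal R'$ it is onto, hence bijective. Relabel so that it is the identity. Then $G$ and $G'$ agree off the diagonal. By (1) and the zero row sums, $L=L'$.

*Step 4: the remaining clocks.* Suppose that a clock $b$ has owner $j$ in $\mathcal R$ and owner $j'\ne j$ in $\mathcal R'$. Neither owner is agent 1. Equation (13) holds for every $i\neq j'$, with $i'=i$ and $G'=G$. Hence $G(\mathbf e_j-\theta_b\mathbf e_{j'})=\psi\,\mathbf e_{j'}$ for a rational function $\psi$, that is,

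$$s(\mathbf e_j-\theta_b\mathbf e_{j'})=\psi\,(sI-L)\mathbf e_{j'}.$$

Row $j$ shows that $\psi\ne0$. The rows $i\ne j,j'$ then give $L_{ij'}=0$. Thus $j$ is the only out-neighbor of $j'$, which is impossible under (i).

Under (ii), every agent that loses a clock in passing from $\mathcal R$ to $\mathcal R'$ also receives one. By what we just proved, the set of receiving agents is then closed under taking out-neighbors. It is nonempty and omits agent 1, which contradicts irreducibility.

In both cases all owners agree, and Proposition 3 concludes the proof. ∎

**Corollary 1.** *Let $L$ be public and symmetric, with $n\ge4$, and suppose that no closed neighborhood is contained in another, as in [1, Assumption 1]. In a generic run, each agent can determine all masks and initial states from its own mask and output, among admissible runs and up to the automorphisms of $L$ that fix that agent.*

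**Proof.** If an agent had only one neighbor, its closed neighborhood would lie in that of the neighbor. Hence (i) holds. Apply Theorem 1(b) with $\mathfrak L=\{L\}$, numbering the curious agent first. ∎

For the masks (3), knowing the form makes both the knowledge of the observed agent's mask and the degree condition unnecessary.

**Theorem 2.** *Let $\mathcal R$ be a run with $n\ge2$ agents, masks (3), $\eta\ne0$, and rates algebraically independent over $\mathbb K$. Let $\mathcal R'$ be an output equivalent run with masks of the form (3), which either satisfies A3 or has at most $n$ agents. Then $\mathcal R'$ is a relabeling of $\mathcal R$.*

**Proof.** By Proposition 1, $\mathcal R'$ is admissible and has the same rates. In particular $n'=n$. For the gain clock $a$ of agent $i$, equation (5) gives

$$[u_a^2]Y_1=\eta\,\phi_i^2\,g_i(2\sigma_a)\big(G_{ii}(\sigma_a)-1\big)\ne0,$$

whereas $[u_b^2]Y_1=0$ for an offset clock $b$. The two runs therefore have the same gain clocks.

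Let $a$ be a gain clock and $b$ an offset clock, and keep the notation of the previous proof. For the masks (3) we have $\varepsilon_{ab}=0$ also when the owners coincide. Hence (6) and (7) give

$$\frac{\eta\,[u_au_b]Y_1}{[u_a]Y_1\,[u_b]Y_1}=\frac{g_i(\sigma_a+\sigma_b)\,G_{ij}(\sigma_b)}{g_i(\sigma_a)\,g_j(\sigma_b)}.$$

The same formula holds in $\mathcal R'$. By algebraic independence,

$$\theta_a(s+r)\,G_{ij}(r)=\theta_a(s)\,\theta_b(r)\,G'_{i'j'}(r).$$

Lemma 1 and $\theta_a(0)=1$ give $\theta_a\equiv1$. The values at infinity then show that $i=1$ exactly when $i'=1$. We may thus relabel so that all gain clocks have the same owners in both runs.

Now $G_{ij}=\theta_bG'_{ij'}$ for every $i$. Summing over $i$ and using (1) gives $\theta_b\equiv1$. The values at infinity give $j'=j$, so $G'=G$ and $L'=L$. Formula (6) determines the $\phi_i$ and $\gamma_i$, and Proposition 2 determines $x_o$. ∎

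The exceptional rates in Theorem 2 form a null set that depends only on $\mathfrak L$. The next corollary shows that the conclusion also holds on open sets of parameters, which contain rational points, and that finitely many samples suffice.

Fix $L$. Let $\mathcal P\subset\mathbb R^{5n}$ be the open set of all $q=(x_o,\phi,\sigma,\gamma,\delta)$ allowed in (3), and let $\Gamma$ be the group of relabelings that preserve $L$.

**Corollary 2.** *Let $J\subset(0,\infty)$ be a nonempty open interval. For almost every $(t_0,\dots,t_{5n})\in J^{5n+1}$, the map $S(q)=(y_1(t_k;q))_{k=0}^{5n}$ satisfies $S^{-1}(S(q))=\Gamma q$ for almost every $q\in\mathcal P$. Moreover, every compact $\Gamma$-invariant set $K\subset\mathcal P$ has a relatively open subset $K_0$, with $K\setminus K_0$ null, such that for each $q\in K_0$ there is a constant $C$ with*

$$\operatorname{dist}(q',\Gamma q)\le C\,\|S(q')-S(q)\|\qquad\text{for all }q'\in K. \tag{14}$$

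**Proof.** The first part adapts the dimension count of Sontag [12]. Take $\mathfrak L=\{L\}$. Almost every $q$ satisfies the hypotheses of Theorem 2. Fix such a $q$. For $q'\notin\Gamma q$, the analytic function $F(t,q')=y_1(t;q')-y_1(t;q)$ is not identically zero in $t$. If it vanishes at all the $t_k$, then each $t_k$ is a simple zero of some derivative $\partial_t^{\nu_k}F(\cdot,q')$.

For fixed $(\nu_k)$, the implicit function theorem shows that these conditions define a $5n$-dimensional submanifold of $\mathcal P\times J^{5n+1}$. Its projection to $J^{5n+1}$ is null, and there are countably many choices of $(\nu_k)$. The set of pairs $(q,(t_k))$ with $S^{-1}(S(q))\ne\Gamma q$ is $\sigma$-compact, hence measurable. Fubini's theorem gives the first assertion.

The analytic map $S$ now has rank $5n$ almost everywhere. Otherwise its rank would be deficient on a whole component of $\mathcal P$, and the constant rank theorem would give an open set of points with infinite fibers.

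Take $q\in K$ of full rank and with fiber $\Gamma q$. On an open ball $U$ around $q$, the map $S$ has a Lipschitz inverse. On the compact set $K\setminus\Gamma U$ we have $\|S-S(q)\|\ge2\epsilon$ for some $\epsilon>0$. Since $S$ is $\Gamma$-invariant and $K$ is bounded, (14) holds at every $\tilde q\in U\cap K$ with $\|S(\tilde q)-S(q)\|<\epsilon$. Let $K_0$ be the union of these neighborhoods. ∎

**Remark 1.** We give no bound on $C$. Fitting exponentials can be badly conditioned, and we do not claim an attack that is efficient at a given noise level.

The following examples show that A2, A3 and the alternative (i) or (ii) cannot be removed from Theorem 1.

**Example 1 (the effect of the gain).** Take the complete bipartite graph with unit weights and $\nu\ge3$ agents on each side. It satisfies the neighborhood assumption of [1]. If $v_1=0$ and $v$ has zero sum on each side, then $Lv=\nu v$. With additive masks, or with no masks, replacing $x_o$ by $x_o+v$ adds $e^{-\nu t}v$ to $y$. Thus $n-3$ dimensions of the initial state are invisible in $y_1$. Of these, $\nu-2$ remain invisible when agent 1 also uses the outputs of all its neighbors.

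Now use the masks (3), with arbitrarily small $\phi_i>0$ and with $\eta\neq0$. For almost all rates, Theorem 2 says that $y_1$ alone determines the list of initial states on each side. The masked protocol reveals information that the unmasked protocol hides.

**Example 2 (a shared rate).** Given a run, a vector $v$ and a number $\delta>0$, put

$$\tilde h_i(t,z)=h_i\big(t,z-(Lv)_ie^{-\delta t}\big)+\delta v_ie^{-\delta t}. \tag{15}$$

Then $\tilde x=x+e^{-\delta t}Lv$ and $\tilde y=y+\delta e^{-\delta t}v$ solve (2) with these masks. Suppose that $v\ne0$ vanishes at agent 1 and at its in-neighbors. Nothing available to agent 1 changes, while $x_o$ moves by $Lv$, which can be scaled at will. This is an indistinguishability construction of the kind used in [10].

For all but finitely many $\delta$, conditions A1 and A2 are preserved. However, $Lv$ has at least two nonzero entries, so at least two agents use the rate $\delta$, and A3 fails.

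**Example 3 (a single out-neighbor).** Take a generic run with masks (3) in which an agent $k\ne1$ has $j\ne1$ as its only out-neighbor, as happens on a directed cycle. Then $L\mathbf e_k=L_{kk}(\mathbf e_k-\mathbf e_j)$. Apply (15) with $\delta=\delta_j$ and $v=-\gamma_j\mathbf e_k/L_{kk}$.

The mask of agent $j$ becomes $(1+\phi_je^{-\sigma_jt})z$. Its offset clock passes to agent $k$, with $\beta=\gamma_j(1-\delta_j/L_{kk})\ne0$. The new run is admissible and has the same mask and output at agent 1. Its initial state is $x_o+\gamma_j(\mathbf e_j-\mathbf e_k)$. Thus the finite list in Theorem 1 can contain runs that are not relabelings.

## 5 Conclusions

For clocked masks satisfying A1 and A2, on networks of at least four agents, secrecy of the functional form does not compensate for independently drawn rates. Almost surely, one agent can identify the network within a countable class and reduce the initial state to finitely many candidates. When every agent has two out-neighbors, the candidates differ only by relabeling. The absence of covering neighborhoods does not prevent this.

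Example 2 suggests that exponential masks should use rates common to neighboring agents, with the secrecy placed in the amplitudes. We leave open the conditioning of the reconstruction, and its uniqueness when the weights are arbitrary unknown real numbers.
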